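# Outlier detection in normal unary default theories: tight time bounds under the Circuit-SETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Angiulli, Ben-Eliyahu-Zohary and Palopoli showed that the strong outliers of size at most $k$ in a normal unary default theory of size $n$ and tightness $c$ can be listed in time $O(2^c n^{k+3})$. We determine how far this bound can be improved, assuming the *Circuit-SETH*: satisfiability of unrestricted Boolean circuits admits no exponential speedup over exhaustive search. For fixed $k$ and $w$ observations, time $2^c w^{k+1}n^{1+o(1)}$ suffices. Under the hypothesis, no factor $n^{\varepsilon}$ can be saved, even for deciding existence, at any logarithmic growth rate of $c$ and any polynomial growth rate of $w$. In particular, the exponent at bounded tightness is exactly $k+2$ for every $k$, and this statement is equivalent to the hypothesis. We obtain matching conditional bounds for the two recognition problems as well. Finally, if a strong outlier of size $k$ exists, some outlier of size at most $K\ge k$ can be found in time $2^c w\lceil w/K\rceil^k n^{1+o(1)}$. Under the same hypothesis, this trade-off is optimal when $wK^{k-1}\le n$.

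## 1. Introduction

Consider an agent who knows that a delivered parcel is normally not scanned again. She observes that a parcel is recorded as delivered, and that it has just been scanned. Without the second observation she would have concluded its opposite. Without both, she would have concluded nothing. The delivery record is then an *outlier*, and the scan is its *witness*. Angiulli, Ben-Eliyahu-Zohary and Palopoli (2008) formalized these notions in the default logic of Reiter (1980). Three problems arise:

- *Outlier-Witness Recognition*,
- *Outlier Recognition*, and
- *Outlier Existence*.

All three are intractable in general. Angiulli et al. (2011) located tractable cases among normal unary (NU) theories. They introduced *strong* outliers and studied the *tightness* $c$ of a theory, which is the size of the largest strongly connected component of its dependency graph. Their algorithm enumerates strong outliers of size at most $k$ in time $O(2^c n^{k+3})$. It tries every witness inside a component, tries every candidate outlier, and applies a quadratic entailment test. Their NP-hardness results leave open how much of this work is necessary for a given $k$.

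We show that the entailment test can be made almost linear, and that, under the Circuit-SETH, nothing else can be improved by a polynomial factor. Thus singleton strong outliers at bounded tightness can be listed in time $O(n^3)$ rather than $O(n^4)$, and the hypothesis excludes $O(n^{3-\varepsilon})$. We also determine, in the range $wK^{k-1}\le n$, how much time is saved by accepting an outlier of size $K$ in place of one of size $k$.

The lower bounds come from one construction. It divides the inputs of a circuit among four independent sources of work: choosing a component, choosing a witness inside it, choosing the outlier, and testing entailment. Although its dependency graph is acyclic outside the witness components, the theory simulates a circuit with feedback. The *Selection Lemma* uses this feedback to prevent large outliers from imitating solutions.

Several ingredients come from earlier work. The entailment test follows the elimination approach of Kautz and Selman (1991), with the counters of Dowling and Gallier (1984). Splitting variables into blocks is standard in conditional lower bounds (Pătraşcu and Williams, 2010). Expressing negation monotonically on inputs of fixed weight is due to Berkowitz (1982). The closest lower bounds concern weight-$k$ satisfiability of monotone circuits. Lampis (2024) relates its exponent for large $k$ to the Circuit-SETH. Marx (2013) creates approximation gaps by giving different hash classes their own copies of a circuit, and Guruswami et al. (2026) study such gaps at bounded depth. The Selection Lemma builds on Marx's idea, but uses selective families and feedback in place of perfect hashing. This makes the number of copies small enough to match our algorithm.

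Section 2 gives definitions and a table of results. Section 3 develops the entailment test and the construction. Sections 4–6 treat the three problems. Section 7 discusses the hypothesis, and Section 8 concludes.

## 2. Preliminaries

### 2.1. Complexity theory

Algorithms are deterministic and run on a word RAM. Logarithms are binary. Circuits are acyclic, use AND, OR and NOT gates, and have unrestricted depth. Their size counts nodes and wires.

**Hypothesis 2.1 (Circuit-SETH).** There is no $\delta>0$ such that satisfiability of circuits with $N$ inputs and size $m$ can be decided in time $2^{(1-\delta)N}m^{O(1)}$.

This should not be confused with the exponential time hypotheses for bounded-width CNF formulas, whose refutation has been announced (see Kundu et al., 2026). We do not use those hypotheses, and we know of no comparable algorithm for unrestricted circuits.

We use two results from algorithms and complexity.

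**Proposition 2.2** (van den Brand et al., 2024, Corollary 1.9). *In a directed graph with $m$ arcs undergoing arc deletions, the set of vertices reachable from a fixed source can be maintained explicitly and deterministically in total time $m^{1+o(1)}$.*

**Proposition 2.3** (Williams, 2013). *Suppose that, for all constants $a$ and $d$, satisfiability of circuits with $N$ inputs and size $N^a$ can be decided in time $O(2^N/N^d)$. Then $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$.*

### 2.2. Normal unary default theories

An *NU theory* is a pair $\Delta=(D,W)$. Here $W$ is a finite consistent set of literals, called *observations*, and $D$ is a finite set of defaults of the forms

$$p\to q\ :=\ \frac{p:q}{q},\qquad\qquad p\dashv q\ :=\ \frac{p:\neg q}{\neg q},$$

where $p$ and $q$ are letters. An empty prerequisite is written as a special letter $\top$, which always holds. Let $W^+$ consist of $\top$ and the positive observations, and let $W^-=\{q:\neg q\in W\}$. A *path* follows defaults of the form $p\to q$.

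The *dependency graph* has an arc from $p\ne\top$ to $q$ for each default $p\to q$ or $p\dashv q$. Its strongly connected components are called *components*. Throughout,

$$n=|D|+|W|,\qquad w=|W|,\qquad c=\text{the size of the largest component}.$$

The number $c$ is the *tightness*. The following characterization can serve as the definition of an extension.

**Lemma 2.4** (Kautz and Selman, 1991). *Start from $W$, and repeatedly add the conclusion of a default whose prerequisite is present and whose conclusion is not contradicted, until nothing new can be added. The extensions of $\Delta$ are exactly the logical closures of the sets obtainable in this way.*

We write $\Delta\models\ell$ if every extension contains $\ell$.

### 2.3. Outliers and outlier detection problems

**Definition 2.5** (Angiulli et al., 2008, 2011). Let $L$ and $S$ be disjoint subsets of $W$, with $S\neq\emptyset$. Then $L$ is an *outlier* with *witness* $S$ if

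1. $(D,W\setminus S)\models\neg\ell$ for every $\ell\in S$, and
2. $(D,W\setminus(S\cup L))\not\models\neg\ell$ for some $\ell\in S$.

If condition 2 holds for every $\ell\in S$, the outlier and the witness are *strong*.

Outlier-Witness Recognition asks whether a given pair $(L,S)$ satisfies the definition. Outlier Recognition asks whether a given $L$ has a witness. Outlier Existence asks whether some outlier has size at most $k$, and Outlier Enumeration lists all such outliers. Each problem has a strong version. The size bounds $k$ and $h$ are fixed, and hidden constants may depend on them.

For rationals $\gamma\ge0$ and $0<\beta\le1$, let $\mathcal C(\gamma,\beta)$ be the class of NU theories with

$$c\le1+\gamma\log n\qquad\text{and}\qquad w\le n^\beta .$$

Lower bounds stated for these classes hold for every such choice of $\gamma$ and $\beta$. The table summarizes the results. Each cost is attained unconditionally, up to a factor $n^{o(1)}$. Under the Circuit-SETH, none can be improved by a factor $n^\varepsilon$ on the indicated classes.

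| Problem | Cost | Optimal on | Theorem |
|---|---|---|---|
| Outlier-Witness Recognition, general or strong | $wn$ | $\mathcal C(0,\beta)$ | 4.1 |
| Strong Outlier Recognition | $2^cwn$ | $\mathcal C(\gamma,\beta)$ | 5.1 |
| Strong Outlier Existence and Enumeration | $2^cw^{k+1}n$ | $\mathcal C(\gamma,\beta)$ | 6.1 |
| Finding an outlier of size $\le K$ when a strong one of size $\le k$ exists | $2^cw\lceil w/K\rceil^kn$ | $\mathcal C(\gamma,\beta)$, for $K\approx n^\kappa$ with $\kappa<\beta$ and $\beta+(k-1)\kappa\le1$ | 6.2 |
| Outlier Existence and Enumeration with witnesses of size $\le h$ | $w^{k+h}n$ | $\mathcal C(0,\beta)$ | 6.3 |

## 3. Computational properties of NU default theories

### 3.1. The cost of entailment

Call a set $P$ of letters *feasible* if:

- **(F1)** $W^+\subseteq P$ and $P\cap W^-=\emptyset$;
- **(F2)** every letter of $P$ is reached from $W^+$ by a path inside $P$;
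- **(F3)** whenever $p\to q$ with $p\in P$ and $q\notin P\cup W^-$, there is $r\in P$ with $r\dashv q$.

Let $E(P)$ be the closure of $P$ together with the literals $\neg q$ such that $q\notin P$ and either $q\in W^-$ or $r\dashv q$ for some $r\in P$.

**Lemma 3.1.** *The extensions of $\Delta$ are the sets $E(P)$ with $P$ feasible.*

**Proof.** Consider a set produced by Lemma 2.4. Its positive part $P$ satisfies (F1) and (F2) by construction. Since nothing more can be added, (F3) holds and the negative literals are those specified in $E(P)$.

Conversely, let $P$ be feasible. First derive its letters along the paths of (F2). Then apply every default $r\dashv q$ with $r\in P$ and $q\notin P$. By (F3), nothing more can be added. ∎

Put $\tau=\min\{cn,\ n^{1+o(1)}\}$, where the second term is the bound of Proposition 2.2.

**Theorem 3.2.** *For an NU theory $\Delta$ and a literal $\ell$, one can decide $\Delta\models\ell$ in time $O(\tau)$. If the answer is negative, one also obtains a feasible $P$ with $\ell\notin E(P)$.*

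**Proof.** Given a set $F$ of letters, we compute the largest feasible set disjoint from $F$, or find that there is no such feasible set. All letters start alive. Kill those in $F\cup W^-$, and apply these rules exhaustively:

1. Kill a letter that is not reached from $W^+$ by a path of live letters.
2. If $q\notin W^-$ is dead and every $r$ with $r\dashv q$ is dead, kill every $p$ with $p\to q$.

By (F2) and (F3), no letter of a feasible set disjoint from $F$ is ever killed. So if a letter of $W^+$ dies, no such set exists. Otherwise the surviving letters satisfy (F1)–(F3), and they form the largest such set.

Rule 2 takes total time $O(n)$ if we count, for each $q$, the live letters $r$ with $r\dashv q$. For rule 1, join a source to $W^+$ and delete the arcs incident to each letter when it dies. Proposition 2.2 gives total time $n^{1+o(1)}$.

Rule 1 can also be implemented in time $O(cn)$. Call a live letter $q$ an *entry* if $q\in W^+$, or if $p\to q$ for some live $p$ outside its component. Counters maintain the entries in total time $O(n)$. To *scan* a component, kill its letters that are not reached from its entries by live paths inside it. These killings are instances of rule 1. Scan each component initially, and again when one of its letters dies or ceases to be an entry. Each component is scanned at most $2c+1$ times, in time linear in its letters and internal defaults. At termination, induction along a topological order of the components shows that all live letters are reached from $W^+$.

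Now let $q$ be the letter of $\ell$. If $q$ occurs in $W$, the answer is immediate, and $F=\emptyset$ supplies a feasible set. Otherwise, $q$ is not entailed exactly when a feasible set avoids $\{q\}$. The literal $\neg q$ is not entailed exactly when the largest feasible set contains $q$, or a feasible set avoids $\{r:r\dashv q\}$. Two runs therefore suffice. ∎

Call a nonempty set of observations *local* if its letters lie in one component. There are at most $2^{c-1}w$ pairs $(S,\ell)$ with $S$ local and $\ell\in S$. The next lemma is due to Angiulli et al. (2011). We include a short proof.

**Lemma 3.3.** *Every strong outlier of an NU theory has a local strong witness.*

**Proof.** Let $V$ contain $\top$ and be closed under predecessors in the dependency graph. Restrict the theory to the observations over $V$ and the defaults with conclusions over $V$. A feasible set of the whole theory restricts to a feasible set of this theory. Conversely, a feasible set of the restriction extends to the whole theory: add $W^+$, and then everything reachable through letters outside $V\cup W^-$. Hence entailment of a literal over $V$ depends only on the restriction.

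Let $S$ be a strong witness for $L$. Among the components meeting the letters of $S$, choose one that comes first in a topological order. Let $V$ consist of that component, its ancestors and $\top$. The part $S'$ of $S$ over $V$ is local. Replacing $S$ by $S'$ changes neither $W\setminus S$ nor $W\setminus(S\cup L)$ over $V$. So $S'$ is a strong witness. ∎

The first paragraph also shows that *padding* a theory with defaults $\top\to z$, for new letters $z$, does not change its outliers or witnesses.

### 3.2. On network evaluation and the definition of outlier

A *network* has input nodes, AND and OR gates of any fan-in, and an output gate. Cycles are allowed. Its size counts nodes and wires.

Given a set $X$ of inputs, a set $Z$ of nodes is *supported* if its inputs belong to $X$, each of its AND gates has all its arguments in $Z$, and each of its OR gates has some argument in $Z$. Unions of supported sets are supported. The nodes of the largest supported set are *true*, and the network *accepts* $X$ if its output is true. Acceptance is monotone in $X$.

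Suppose that a network contains a copy of a network $\Psi$, with arbitrary nodes standing for the inputs of $\Psi$. Then the output of the copy is true exactly when $\Psi$ accepts the set of inputs whose stand-ins are true. Indeed, the true nodes restrict to a supported set of $\Psi$. Conversely, adding the gates of a supported set of $\Psi$ to the true nodes preserves support. In particular, each gate obeys its usual Boolean equation.

Let $G$ be a network with output $o$, whose inputs are partitioned into $Y$, $U=\{u_1,\dots,u_t\}$ and $A$. Let $\mathcal J$ be a nonempty family of subsets of $Y$. The *clauses* of $G$ are the following pairs $(p,Q)$, read as "if $p$, then some member of $Q$":

- $(\top,\{o\})$;
- $(g,Q)$ for each OR gate $g$ with argument set $Q$;
- $(g,\{v\})$ for each AND gate $g$ and each argument $v$ of $g$.

We define a theory $\Delta(G,\mathcal J)=(D_1\cup D_2\cup D_3,W)$. Its letters are the nodes of $G$ and new letters $e$, $e_\chi$, $s_J$ and $x_{J,i}$.

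- $D_1$ contains $\top\to v$ and $\top\dashv v$ for every node $v$.
- $D_2$ contains, for every clause $\chi=(p,Q)$,
$$p\to e_\chi,\qquad q\dashv e_\chi\ \ (q\in Q),\qquad e_\chi\to e .$$
- $D_3$ contains, for every $J\in\mathcal J$,
$$e\to s_J,\qquad y\to s_J\ \ (y\in Y\setminus J),$$
$$u_i\to x_{J,i},\qquad x_{J,i}\to s_J,\qquad s_J\to x_{J,i}\qquad(1\le i\le t).$$
- $W$ consists of all the literals $\neg a$ with $a\in A$, all $\neg s_J$, and all $\neg x_{J,i}$.

Each set $\{s_J,x_{J,1},\dots,x_{J,t}\}$ is a component, and all other components are singletons. Thus the tightness is $t+1$. For $t=0$ the dependency graph is acyclic.

For a set $R\subseteq W$ of removed observations, put

$$A(R)=\{a\in A:\neg a\in R\},\qquad U_J(R)=\{u_i:\neg x_{J,i}\notin R\}.$$

**Lemma 3.4.** *The following hold in the theory obtained from $\Delta(G,\mathcal J)$ by removing $R$.*

*(a) No $a\in A$ is entailed. If $\neg s_J\notin R$, no $x_{J,i}$ is entailed.*

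*(b) If $\neg s_J\in R$, then $s_J$ and the letters $x_{J,i}$ with $\neg x_{J,i}\in R$ all belong to the same extensions. They fail to be entailed if and only if $G$ accepts $J\cup U_J(R)\cup A(R)$.*

*Part (b) remains true if the defaults $\top\dashv a$, $a\in A$, are deleted.*

**Proof.** Call a letter *negated* if its negation is in $W\setminus R$.

(a) Take all letters reached from $\top$ without entering a node of $G$ or a negated letter. The defaults $\top\dashv v$ make this set feasible. It contains no input of $G$. If $s_J$ is negated, the set contains no predecessor of $x_{J,i}$, and hence omits $x_{J,i}$.

(b) No default concludes the negation of $e$, $s_J$ or $x_{J,i}$. By (F3), such a letter, unless negated, belongs to every feasible set containing one of its predecessors. This proves the first assertion. Put $X=J\cup U_J(R)\cup A(R)$.

*(Only If part)* Let $P$ be feasible with $s_J\notin P$. By the preceding observation, $P$ omits $e$, every $e_\chi$, and $Y\setminus J$. It also omits $x_{J,i}$ and $u_i$ whenever $\neg x_{J,i}\in R$. By (F1) it omits $A\setminus A(R)$. Thus all inputs in $P$ belong to $X$.

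For a clause $\chi=(p,Q)$ with $p\in P$, condition (F3) applied to $p\to e_\chi$ gives $Q\cap P\ne\emptyset$. So the nodes in $P$ form a supported set containing $o$.

*(If part)* Let $Z$ be a supported set for $X$ that contains $o$. Let $P$ consist of the letters reached from $\top$ without entering a negated letter, a node outside $Z$, or a letter $e_\chi$. No member of $Z$ is negated, so $Z\subseteq P$.

Conditions (F1) and (F2) are clear. For (F3), consider first a node outside $Z$. We may assume $X\subseteq Z$, so such a node is negated if it lies in $A$. Otherwise it has the default $\top\dashv v$. Next, if $\chi=(p,Q)$ and $p\in P$, there is $q\in Q\cap Z$, and $q\dashv e_\chi$. Hence $P$ is feasible.

A path avoiding negated letters can enter the component of $s_J$ only from $e$, from $Y\setminus J$, or from $U\setminus U_J(R)$. None of these letters is in $P$. Therefore $s_J\notin P$.

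Neither direction used a default $\top\dashv a$ with $a\in A$. ∎

**Corollary 3.5.** *In $\Delta(G,\mathcal J)$:*

*(a) Let $J\in\mathcal J$, $I\subseteq U$ and $A'\subseteq A$. If $G$ rejects $J\cup I$ and accepts $J\cup I\cup A'$, then $\{\neg a:a\in A'\}$ is a strong outlier.*

*(b) If $L$ is an outlier, there are $J\in\mathcal J$ and $I\subseteq U$ such that $G$ rejects $J\cup I$ and accepts $J\cup I\cup A(L)$.*

**Proof.** (a) By Lemma 3.4(b), the set $\{\neg s_J\}\cup\{\neg x_{J,i}:u_i\notin I\}$ is a strong witness.

(b) Let $S$ be a witness, and let $\ell\in S$ satisfy condition 2. By condition 1 and Lemma 3.4(a), $A(S)=\emptyset$, and the letter of $\ell$ lies in the component of some $s_J$ with $\neg s_J\in S$. Put $I=U_J(S)$. By Lemma 3.4(b), $G$ rejects $J\cup I$ and accepts $J\cup U_J(S\cup L)\cup A(L)$. Since $U_J(S\cup L)\subseteq I$, monotonicity finishes the proof. ∎

### 3.3. The Selection Lemma

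A string $\alpha\in\{0,1\}^b$ is presented to a network on $2b$ inputs $(i,x)$, called *rails*, as the set $\mathrm{code}(\alpha)=\{(i,\alpha_i):1\le i\le b\}$. An outlier will select a set of strings. We cannot simply superimpose their codes, since a monotone network may accept the union while rejecting each code. We must test the strings separately, using few copies of the network.

A family $\mathcal B$ of subsets of $\{0,1\}^b$ is *$K$-selective* if every nonempty set of at most $K$ strings meets some $B\in\mathcal B$ in exactly one string. Put $\|\mathcal B\|=\sum_{B\in\mathcal B}|B|$. Small selective families are well known (Komlós and Greenberg, 1985; Indyk, 2002). We give an elementary construction with the bounds we need.

**Lemma 3.6.** *For $b,K\ge1$, a $K$-selective family with $|\mathcal B|\le K2^{o(b)}$ and $\|\mathcal B\|\le2^{b+o(b)}$ can be constructed in time $2^{b+o(b)}$. The $o(b)$ terms do not depend on $K$.*

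**Proof.** Let $d=\lceil\sqrt b\rceil$. Cut strings into $d$ blocks of at most $d$ bits, and regard blocks as elements of the field with $2^{2d}$ elements. Let $f_{\xi,\rho}(x)$ be the first $\rho$ bits of the product $\xi x$. For uniformly random $\xi$, two distinct elements collide with probability $2^{-\rho}$.

Take each $\xi$ and each $(\rho_1,\dots,\rho_d)\in\{0,\dots,2d\}^d$ with $2^{\sum\rho_i}\le(2d)^dK$. Partition the strings according to the values of $f_{\xi,\rho_i}$ on their $i$th blocks, $1\le i\le d$. Let $\mathcal B$ consist of all nonempty classes. There are at most $4^d(2d+1)^d=2^{o(b)}$ partitions, each with at most $(2d)^dK$ classes. This gives the stated bounds.

Now let $1\le|T_0|\le K$. For $i=1,\dots,d$, let $m_i$ be the number of distinct $i$th blocks in $T_{i-1}$. Choose a least frequent one, and let $T_i$ consist of the strings in $T_{i-1}$ having that block. Then $|T_i|\le|T_{i-1}|/m_i$, and $T_d$ is a singleton $\{\alpha\}$. Hence $\prod m_i\le K$, and the values $\rho_i=\lceil\log(dm_i)\rceil$ are among those allowed.

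The probability that, for some $i$, the chosen block collides with one of the other $m_i-1$ blocks is at most $\sum_i(m_i-1)/(dm_i)<1$. Fix $\xi$ with no such collision. A string of $T_0$ in the class of $\alpha$ then belongs successively to $T_1,\dots,T_d$, so it equals $\alpha$. ∎

**Lemma 3.7 (The Selection Lemma).** *Let the inputs of a network $\Psi$ be $2b$ rails and a set $O$ of other inputs. Let $\mathcal B$ be $K$-selective. In time $O(|\mathcal B||\Psi|+b\|\mathcal B\|)$ one can construct a network $\Psi'$, with inputs $\{a_\alpha:\alpha\in\{0,1\}^b\}\cup O$, such that for all $X\subseteq O$ and all sets $T$ of at most $K$ strings,*

$$\Psi'\text{ accepts }\{a_\alpha:\alpha\in T\}\cup X\iff\Psi\text{ accepts }\mathrm{code}(\alpha)\cup X\text{ for some }\alpha\in T.$$

**Proof.** For each $B\in\mathcal B$ take a copy of $\Psi$, with output $o_B$. The copies share the inputs $O$. Add the gates

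$$v_\alpha=a_\alpha\wedge\bigwedge_{B\ni\alpha}o_B,\qquad\qquad r_{B,i,x}=\bigvee_{\alpha\in B,\ \alpha_i=x}v_\alpha .$$

In the copy for $B$, the gate $r_{B,i,x}$ stands for the rail $(i,x)$. The output of $\Psi'$ is $\bigvee_\alpha v_\alpha$. Since $\mathcal B$ covers all strings, $\|\mathcal B\|\ge2^b$, and the size bound follows.

*(If part)* Suppose that $\alpha\in T$ and $\Psi$ accepts $\mathrm{code}(\alpha)\cup X$. Take $X$, $a_\alpha$, $v_\alpha$ and the output of $\Psi'$. For every $B\ni\alpha$, add the gates $r_{B,i,\alpha_i}$ and the copies of the gates that are true in $\Psi$ on $\mathrm{code}(\alpha)\cup X$. The resulting set is supported.

*(Only If part)* Let $T'$ be the set of strings $\alpha$ for which $v_\alpha$ is true. It is a nonempty subset of $T$. Choose $B$ with $B\cap T'=\{\alpha\}$ for some $\alpha$. The true rails of this copy are exactly $\mathrm{code}(\alpha)$. Since $v_\alpha$ is true, so is $o_B$. Thus $\Psi$ accepts $\mathrm{code}(\alpha)\cup X$. ∎

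### 3.4. From circuits to default theories

Let $k,t\ge0$ and $b\ge1$. Let $\Phi(I,j,\alpha_1,\dots,\alpha_k)$ be a circuit of size $m$. Its first argument has $t$ bits and is identified with a subset of $U=\{u_1,\dots,u_t\}$. Each other argument has $b$ bits.

For $k\ge1$, let $A=\{a_{g,\alpha}:1\le g\le k,\ \alpha\in\{0,1\}^b\}$. A *solution for $(I,j)$* is a set $\{a_{1,\alpha_1},\dots,a_{k,\alpha_k}\}$ with $\Phi(I,j,\alpha_1,\dots,\alpha_k)=1$. For $k=0$, let $A=\{a\}$, and call $\{a\}$ a solution for $(I,j)$ if $\Phi(I,j)=1$.

**Lemma 3.8.** *Let $K\ge\max\{k,1\}$, and let $\mathcal B$ be $K$-selective. There is an NU theory $\Delta_\Phi$ of tightness $t+1$, with $O(2^b(t+1)^2)$ observations, whose size and construction time are*

$$O\big(|\mathcal B|^km+k|\mathcal B|^{k-1}b\|\mathcal B\|+2^b(b+t)^3\big),\tag{1}$$

*such that:*

- *the negations of the members of any solution form a strong outlier;*
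- *if $\Phi$ is unsatisfiable, there is no outlier of size at most $K$.*

**Proof.** De Morgan's laws give an acyclic network of size $O(m)$, with two rails per input of $\Phi$, that accepts the code of an assignment exactly when the assignment satisfies $\Phi$. Apply the Selection Lemma successively to $\alpha_1,\dots,\alpha_k$. For $k=0$, take instead the conjunction of the output with $a$. The resulting network $\Psi$ has size bounded by the first two terms of (1). For $A'\subseteq A$ with $|A'|\le K$, it accepts $\mathrm{code}(I)\cup\mathrm{code}(j)\cup A'$ exactly when $A'$ contains a solution for $(I,j)$.

We next replace the $2t$ rails of $I$ by the $t$ inputs $U$. Let $Y$ consist of the rails of $j$ and new inputs $z_0,\dots,z_t$. Put

$$\mathcal J=\{\mathrm{code}(j)\cup\{z_\lambda\}:\ j\in\{0,1\}^b,\ 0\le\lambda\le t\}.$$

Let $\mathrm{Th}_\lambda(U')$ be true when at least $\lambda$ inputs of $U'$ are true. The recurrence

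$$\mathrm{Th}_\lambda(U'\cup\{u\})=\mathrm{Th}_\lambda(U')\vee\big(u\wedge\mathrm{Th}_{\lambda-1}(U')\big)\qquad(u\notin U')$$

computes all thresholds of $U$ and of the sets $U\setminus\{u_i\}$ with $O((t+1)^3)$ gates. Define

$$\bar u_i=\bigvee_\lambda\big(z_\lambda\wedge\mathrm{Th}_\lambda(U\setminus\{u_i\})\big).$$

In $\Psi$, let $u_i$ and $\bar u_i$ stand for the rails $(i,1)$ and $(i,0)$ of $I$. The network $G$ has output

$$\bigvee_\lambda\Big(z_\lambda\wedge\big(\mathrm{Th}_{\lambda+1}(U)\vee(\mathrm{Th}_\lambda(U)\wedge\Psi)\big)\Big).$$

Let $J=\mathrm{code}(j)\cup\{z_\lambda\}$. When $|I|=\lambda$, the gate $\bar u_i$ is true exactly if $u_i\notin I$. Consequently, for $|A'|\le K$,

$$G\text{ accepts }J\cup I\cup A'\iff |I|>\lambda,\ \text{ or }\ |I|=\lambda\text{ and }A'\text{ contains a solution for }(I,j).\tag{2}$$

Set $\Delta_\Phi=\Delta(G,\mathcal J)$. Its size is $O(|G|+|\mathcal J|(b+t))$, and it has $|A|+|\mathcal J|(t+1)$ observations. This gives the stated bounds.

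For a solution for $(I,j)$, take $\lambda=|I|$ and apply (2) and Corollary 3.5(a). If there are no solutions, the right side of (2) does not depend on $A'$. Corollary 3.5(b) then excludes outliers of size at most $K$. ∎

The next lemma chooses the parameters for the lower bounds of Sections 4–6.

**Lemma 3.9.** *Fix an integer $k\ge0$ and rationals $\gamma\ge0$ and $0\le\kappa<\beta\le1$ with $\beta+(k-1)\kappa\le1$. Put*

$$\sigma=1+\gamma+\beta+k(\beta-\kappa),\qquad K(n)=\max\{k,\lfloor n^\kappa\rfloor\}.$$

*Consider the padded theories $\Delta_\Phi$ of size $n$ that lie in $\mathcal C(\gamma,\beta)$ and are built from a $K(n)$-selective family. Suppose that, given such a theory, one can decide in time $O(n^{\sigma-\varepsilon})$ whether $\Phi$ is satisfiable, for some $\varepsilon>0$. Then the Circuit-SETH is false. The same holds with validity in place of satisfiability.*

**Proof.** We may assume $\varepsilon\le\beta$, so that $\sigma-\varepsilon\ge1$. The assumptions imply $k\kappa<1$. Choose a rational $\eta>0$ with $(1+\eta)(\sigma-\varepsilon)<\sigma$, and put $\zeta=\eta(1-k\kappa)/2$.

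Let $\Phi_0$ have $N$ inputs and size $m_0$, with $N$ large. Put $\nu=N/\sigma$. If $m_0>2^{\zeta\nu}$, exhaustive search takes time polynomial in $m_0$. Otherwise set

$$t=\lfloor\gamma\nu\rfloor,\qquad b=\lfloor\beta\nu\rfloor,\qquad n=2^{\lceil(1+\eta)\nu\rceil}.$$

Designate $t+(k+1)b$ inputs as $I,j,\alpha_1,\dots,\alpha_k$. There remain $(1-k\kappa)\nu+O(1)$ inputs. Let $\Phi$ be the disjunction of the copies of $\Phi_0$ obtained by fixing them in all possible ways. Then $\Phi$ is satisfiable exactly when $\Phi_0$ is, and it has size $m=O(2^{(1-k\kappa+\zeta)\nu})$.

Lemma 3.6 gives a $K(n)$-selective family with $|\mathcal B|\le2^{((1+\eta)\kappa+o(1))\nu}$. The three terms of (1) are then at most

$$2^{(1+\eta-\zeta+o(1))\nu},\qquad 2^{(1+\eta-\eta\beta+o(1))\nu},\qquad 2^{(\beta+o(1))\nu}.$$

The second estimate uses $(k-1)\kappa\le1-\beta$. All three are $o(n)$, so we can construct $\Delta_\Phi$ and pad it to size $n$ in time $O(n)$. It has $2^{(\beta+o(1))\nu}\le n^\beta$ observations and tightness $t+1\le1+\gamma\log n$.

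The assumed algorithm now decides satisfiability of $\Phi_0$ in time $O(2^{(1+\eta)(\sigma-\varepsilon)N/\sigma})$. By the choice of $\eta$, this refutes the Circuit-SETH. For validity, use $\neg\Phi$. ∎

## 4. The cost of Outlier-Witness Recognition

A single literal can be tested in almost linear time. Under the hypothesis, the tests for the different literals of a witness cannot share a significant part of their work.

**Theorem 4.1.** *On NU theories, general and strong Outlier-Witness Recognition can be solved in time $O(w\tau)$. Under the Circuit-SETH, neither can be solved on $\mathcal C(0,\beta)$ in time $O(n^{1+\beta-\varepsilon})$ for any $\varepsilon>0$.*

**Proof.** *(Upper bound)* Apply Theorem 3.2 twice for each literal of $S$.

*(Lower bound)* Take $k=t=0$ in Lemma 3.8. Put $L=\{\neg a\}$ and $S=\{\neg s_J:J\in\mathcal J\}$. By (2) and Lemma 3.4(b), condition 1 of Definition 2.5 holds. Condition 2 holds for the literal indexed by $j$ exactly when $\Phi(j)=1$. Thus $S$ is a witness exactly when $\Phi$ is satisfiable, and a strong witness exactly when $\Phi$ is valid. Apply Lemma 3.9 with $k=\gamma=\kappa=0$. ∎

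## 5. The cost of Strong Outlier Recognition

When the witness is not given, the cost is multiplied by the number of subsets of a component.

**Theorem 5.1.** *On NU theories, Strong Outlier Recognition can be solved in time $O(2^cw\tau)$. Under the Circuit-SETH, it cannot be solved on $\mathcal C(\gamma,\beta)$ in time $O(n^{1+\gamma+\beta-\varepsilon})$ for any $\varepsilon>0$.*

**Proof.** *(Upper bound)* By Lemma 3.3, it suffices to try the local sets $S$ disjoint from $L$. Each pair $(S,\ell)$ requires two entailment tests.

*(Lower bound)* For $k=0$, Lemma 3.8 shows that $\{\neg a\}$ is a strong outlier exactly when $\Phi$ is satisfiable. Apply Lemma 3.9 with $k=\kappa=0$. ∎

## 6. The cost of Outlier Existence and Enumeration

### 6.1. Strong outliers of bounded size

**Theorem 6.1.** *Fix $k\ge1$. The strong outliers of size at most $k$ in an NU theory can be enumerated in time $O(2^cw^{k+1}\tau)$. Under the Circuit-SETH, their existence cannot be decided on $\mathcal C(\gamma,\beta)$ in time $O(n^{1+\gamma+(k+1)\beta-\varepsilon})$ for any $\varepsilon>0$.*

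**Proof.** *(Upper bound)* Apply Theorem 5.1 to each of the $O(w^k)$ candidates.

*(Lower bound)* By Lemma 3.8 with $K=k$, the theory $\Delta_\Phi$ has a strong outlier of size at most $k$ exactly when $\Phi$ is satisfiable. Apply Lemma 3.9 with $\kappa=0$. ∎

At bounded tightness the upper bound is $O(n^{k+2})$, and it does not need Proposition 2.2. The conditional lower bound with $\gamma=0$ and $\beta=1$ excludes $O(n^{k+2-\varepsilon})$, even for acyclic dependency graphs.

### 6.2. Allowing larger outliers

We now let the algorithm return an outlier that is larger than $k$ and need not be strong.

**Theorem 6.2.** *Fix $k\ge1$.*

*(a) Given an NU theory and $K\ge k$, in time $O(2^cw\lceil w/K\rceil^k\tau)$ one can either find an outlier of size at most $K$, or correctly report that there is no strong outlier of size at most $k$. If $c=1$, the outlier found is strong.*

*(b) Let $\kappa$ be rational, with $0\le\kappa<\beta$ and $\beta+(k-1)\kappa\le1$. Let $K=\max\{k,\lfloor n^\kappa\rfloor\}$. Under the Circuit-SETH, no algorithm on $\mathcal C(\gamma,\beta)$ distinguishes theories with a strong outlier of size at most $k$ from theories with no outlier of size at most $K$ in time*

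$$O\big(n^{1+\gamma+\beta+k(\beta-\kappa)-\varepsilon}\big)$$

*for any $\varepsilon>0$.*

**Proof.** Part (b) follows directly from Lemmas 3.8 and 3.9.

For (a), we show that one entailment test can examine all subsets of a set of observations. Let $\ell\in S\subseteq W$, put $W_0=W\setminus S$, and let $H\subseteq W_0$. Define a theory $\Delta_H$ with observations $W_0\setminus H$. Its defaults are those of $D$, together with:

- $\top\dashv q$, for each negative literal $\neg q\in H$;
- $\top\to q'$, $\top\dashv q'$ and $q'\to q$, with $q'$ new, for each positive literal $q\in H$.

This theory has size $O(n)$ and tightness at most $c$.

**Claim.** *$\Delta_H\not\models\neg\ell$ if and only if $(D,W_0\setminus L)\not\models\neg\ell$ for some $L\subseteq H$.*

The letter of $\ell$ does not occur in $W_0$, and no added default mentions it. It therefore suffices to match the feasible sets, ignoring primed letters.

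*(If part)* Let $P$ be feasible for $(D,W_0\setminus L)$. Put $P'=P\cup\{q':q\in H\cap P\}$. In $\Delta_H$, condition (F1) is clear. Condition (F2) holds because every lost source $q$ is reached through $q'$.

For (F3), let $p\to q$ with $p\in P'$, $q\notin P'$ and $\neg q\notin W_0\setminus H$. If $q$ is primed or $\neg q\in H$, use $\top\dashv q$. Otherwise $\neg q\notin W_0$, and the default belongs to $D$, because $q'\in P'$ would imply $q\in P$. So (F3) for $P$ applies.

*(Only If part)* Let $P'$ be feasible for $\Delta_H$, with unprimed part $P$. Put

$$L=\{q\in H:\ q\text{ positive},\ q\notin P\}\ \cup\ \{\neg q\in H:\ q\in P\}.$$

Then $P$ satisfies (F1) for $(D,W_0\setminus L)$. On a path in $P'$ ending in $P$, the last primed letter, if any, is followed by a positive member of $W_0\setminus L$. This gives (F2).

For (F3), let $p\to q$ be in $D$, with $p\in P$, $q\notin P$ and $\neg q\notin W_0\setminus L$. Since $q\notin P$, we have $\neg q\notin L$, and hence $\neg q\notin W_0$. Condition (F3) for $P'$ supplies a default $r\dashv q$ with $r\in P'$. It belongs to $D$, so $r\in P$. This proves the claim.

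Partition $W$ into $O(\lceil w/K\rceil)$ blocks of size at most $\lfloor K/k\rfloor$. Consider every local $S$ satisfying condition 1, every $\ell\in S$, and every union of at most $k$ blocks. Remove $S$ from that union to obtain $H$, and test $\Delta_H\models\neg\ell$.

If a test fails, Theorem 3.2 and the claim produce an outlier $L\subseteq H$ with witness $S$, and $|L|\le K$. If a strong outlier of size at most $k$ exists, some test fails, by Lemma 3.3. When $c=1$, local witnesses are singletons and hence strong. ∎

For $k=1$ the condition $\beta+(k-1)\kappa\le1$ always holds. For example, at tightness one, finding an outlier of size at most $n^\kappa$ when a singleton strong outlier exists has exponent exactly $3-\kappa$ under the hypothesis, for every rational $0\le\kappa<1$.

### 6.3. General outliers with bounded witnesses

Angiulli et al. (2011) also suggest making general outliers tractable by bounding the size of the witness.

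**Theorem 6.3.** *Fix $k,h\ge1$. In an NU theory, the outliers of size at most $k$ having a witness of size at most $h$ can be enumerated in time $O(w^{k+h}\tau)$. Under the Circuit-SETH, their existence cannot be decided on $\mathcal C(0,\beta)$ in time $O(n^{1+(k+h)\beta-\varepsilon})$ for any $\varepsilon>0$.*

**Proof.** *(Upper bound)* Each candidate pair needs at most $2h$ entailment tests.

*(Lower bound)* Put $k'=k+h-1$. Construct $\Delta_\Phi$ with $k'$ in place of $k$, with $K=k'$ and $t=0$. Replace each default $\top\dashv a$, $a\in A$, by a padding default. Lemma 3.4(b) still holds, and $a$ is now entailed whenever $\neg a$ is removed.

Suppose that there is a solution for $(\emptyset,j)$, and let $J=\mathrm{code}(j)\cup\{z_0\}$. Let $L$ consist of the negations of $k$ members of the solution. Let $S$ consist of $\neg s_J$ and the negations of the other $h-1$ members. The set $A(S)$ is too small to contain a solution, whereas $A(S\cup L)$ is one. By (2) and Lemma 3.4(b), $S$ is a witness for $L$.

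Conversely, let $S$ be a witness for $L$, with $|S|\le h$ and $|L|\le k$. A literal satisfying condition 2 cannot be of the form $\neg a$, so it is some $\neg s_J$. Then $G$ accepts $J\cup A(S\cup L)$, and $|A(S\cup L)|\le k'$. By (2), $\Phi$ is satisfiable.

Apply Lemma 3.9 with $k'$ in place of $k$ and $\gamma=\kappa=0$. ∎

## 7. A technical discussion regarding the hypothesis

The Circuit-SETH is exactly what is needed for the exponent $k+2$ to be optimal for every $k$. Moreover, a small improvement for one value of $k$ would give a large improvement for all large $k$.

**Theorem 7.1.** *The following are equivalent.*

1. *The Circuit-SETH is false.*
2. *For some $k\ge1$ and $\varepsilon>0$, Strong Outlier Existence on NU theories of tightness one can be solved in time $O(n^{k+2-\varepsilon})$.*
3. *There are $0<\delta<1$ and $d$ such that, for every $k\ge1$, Strong Outlier Existence on all NU theories can be solved in time $O((2^cw^k)^{1-\delta}n^d)$.*

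**Proof.** Theorem 6.1 shows that 2 implies 1. Taking $k>d/\delta$ shows that 3 implies 2.

Assume 1, and fix a theory and one of its components. A candidate witness in that component and a candidate outlier are described by $c+k\lceil\log(w+1)\rceil$ bits. Theorem 4.1 checks such a description in polynomial time. The standard simulation of algorithms by circuits gives a circuit accepting exactly the descriptions of strong outlier-witness pairs. It is constructed in time $n^{O(1)}$, with exponent independent of $k$. Run the faster satisfiability algorithm on this circuit for each component. By Lemma 3.3, this proves 3. ∎

Even the removal of logarithmic factors would have consequences.

**Theorem 7.2.** *Fix $k\ge1$. Suppose that, for every constant $d$, Strong Outlier Existence on NU theories with acyclic dependency graphs can be solved in time $O(n^{k+2}/\log^dn)$. Then $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$.*

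**Proof.** Take a circuit with $N$ inputs and size $N^a$. Put $t=0$ and $b=\lfloor N/(k+2)\rfloor$. Keep $(k+1)b$ inputs, and take the disjunction over all assignments to the remaining $b+O(1)$ inputs. This gives a circuit $\Phi$ of size $O(2^bN^a)$.

Let $\mathcal B$ consist of the subcubes of $\{0,1\}^b$ obtained by fixing at most $k$ coordinates. It is $k$-selective, since one coordinate suffices to separate a chosen string from each other string. It has $O(b^k)$ members.

Lemma 3.8 gives an acyclic theory of size $n$ with $2^b\le n\le2^bN^{O(1)}$. The assumed algorithm decides satisfiability in time $2^NN^{O(1)-d}$, where the $O(1)$ depends only on $a$ and $k$. Since $d$ is arbitrary, Proposition 2.3 applies. ∎

## 8. Conclusions

At bounded tightness, the enumeration bound of Angiulli, Ben-Eliyahu-Zohary and Palopoli can be lowered from $O(n^{k+3})$ to $O(n^{k+2})$. The exponent can be lowered further for some $k$ if and only if the Circuit-SETH fails. Under that hypothesis, the costs of choosing the witness, choosing the outlier and testing entailment must be multiplied together.

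One range remains open. For $k\ge2$ and $wK^{k-1}>n$, the algorithm of Theorem 6.2 still applies, but the construction given here is too large to provide a matching lower bound.
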